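# On the convergence of multi-step modulus-based matrix splitting iteration methods beyond P-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the modulus-based iteration with finitely many fixed splittings for the linear complementarity problem LCP$(A,q)$. Assume that $A$ has a nonsingular $3\times3$ submatrix with disjoint row and column index sets. We prove that there are splittings, independent of $q$, with which the iteration solves every solvable LCP$(A,q)$ when it is started far enough along one fixed ray. If, in addition, the principal minors and the degree of $A$ are nonzero, there are splittings that give convergence from every initial vector whenever the solution is unique. For matrices of order at least six with no zero minor, convergence from every initial vector can be achieved for all but an arbitrarily small proportion of the vectors $q$ if and only if the degree is $\pm1$. These are existence results, and the number of splittings is not estimated.

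**Keywords:** linear complementarity problem, multi-step modulus-based iteration method, global convergence, topological degree

**MSC 2020:** 90C33, 65H10, 55M25

## 1 Introduction

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(A,q)$ asks for $z\in R^n$ with
$$z\ge0,\qquad r=Az+q\ge0,\qquad z^Tr=0. \tag{1}$$
It describes contact and free boundary problems, equilibria of bimatrix games, and stationary points of nonconvex quadratic programs [1]. In the last two applications, $A$ is usually not a $P$-matrix.

Modulus-based methods replace (1) by an equation involving an absolute value, and each of their steps solves a linear system with a fixed matrix. They go back to van Bokhoven [2]. Bai [3] introduced the matrix splitting version, and Zhang [4] introduced the two-step version, whose convergence domain was enlarged in [5,6]. This theory mainly concerns positive definite matrices and $H_+$-matrices. Statements for $P$-matrices typically add a contraction hypothesis on a majorant of the iteration; see [7] and the review [8].

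Fang, Fu, and Gu [9] raised the question of the scope of these methods. They noted that convergence to one limit from every initial vector requires a unique solution. They also proved that uniqueness passes from (1) to the modulus equation, even when it holds for just one $q$. This leaves open whether uniqueness is sufficient for suitable splittings, and what is possible without it.

We address these questions for the multi-step method, in which a finite list of splittings is applied cyclically. The splittings may depend on $A$, but not on $q$ or on the iterate. Our convergence results use the following condition.

**(R)** *The matrix $A$ has a nonsingular $3\times3$ submatrix whose row and column index sets are disjoint.*

This condition holds for almost every matrix of order $n\ge6$, and it can always be arranged by appending six uncoupled variables. Under (R), we prove the following.

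1. One multi-step method solves every solvable LCP$(A,q)$, provided that it starts far enough along one fixed ray (Theorem 3.2.1). No further assumption on $A$ is needed.
2. If the principal minors and the degree of $A$ are nonzero, one multi-step method converges from every initial vector for every $q$ with a unique solution (Theorem 3.3.1). This is a converse to the necessary condition of [9]. It can fail for degree zero (Example 4.3).
3. If no minor of $A$ vanishes, convergence from every initial vector can be achieved for all but an arbitrarily small proportion of the vectors $q$ exactly when the degree is $\pm1$ (Corollary 3.4.1).

The splittings are in general dense, and we do not bound their number. We make no claim of efficiency, since the general problem is NP-complete [10].

The degree of a matrix is classical in complementarity theory [1,11], as is Murty's parity theorem [12]. Index obstructions to global convergence are known for game dynamics [13], and the use of periodic gains to overcome such obstructions is familiar from control theory [14]. Our approximation lemma borrows the duality argument of Cybenko [15], the max-min strings of Hanin and Sellke [16], and the register idea of Kidger and Lyons [17]. The difficulty here is that the iteration has no spare variables, and that every step becomes small near every approximate solution.

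## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the coordinate vectors. The expressions $|x|$, $x_+=\max(x,0)$, and $x_-=(-x)_+$ are taken componentwise.

Let $\Omega$ be a positive diagonal matrix. The substitution $z=|x|+x$, $r=\Omega(|x|-x)$ is a bijection between the solutions of (1) and the zeros of
$$G(x)=(\Omega+A)x-(\Omega-A)|x|+q=2(A-\Omega)x_++2\Omega x+q; \tag{2}$$
see [3,9]. For $\alpha\subset\{1,\dots,n\}$, let $O_\alpha=\{x:x_\alpha\ge0,\ x_{\alpha^c}\le0\}$. On $O_\alpha$ we have $G(x)=C_\alpha x+q$, where the $i$th column of $C_\alpha$ is $2Ae_i$ for $i\in\alpha$ and $2\Omega e_i$ otherwise. The determinants of $C_\alpha$ and $A_{\alpha\alpha}$ have the same sign, the empty determinant being $1$.

The $P$-matrix
$$A_0=\begin{pmatrix}I_3&I_3\\0&I_3\end{pmatrix} \tag{3}$$
satisfies (R). Replacing $A$ by $\operatorname{diag}(A,A_0)$ and appending six ones to $q$ only appends six zeros to each solution $z$.

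### 2.1 The multi-step modulus-based matrix splitting iteration method

Let $A=M_j-N_j$, $j=1,\dots,m$, be splittings with $M_j+\Omega$ nonsingular. Starting from $x^{(0)}$, solve
$$(M_j+\Omega)x^{(k+\frac jm)}=N_jx^{(k+\frac{j-1}m)}+(\Omega-A)\big|x^{(k+\frac{j-1}m)}\big|-q,\qquad j=1,\dots,m, \tag{4}$$
for $k=0,1,\dots$, and put $z^{(k)}=|x^{(k)}|+x^{(k)}$. The cases $m=1$ and $m=2$ are the methods of [3] and [4]. The $j$th step is the map
$$x\mapsto x-(M_j+\Omega)^{-1}G(x). \tag{5}$$

**Definition 2.1.1.** The method (4) is *globally convergent for $q$* if, for every $x^{(0)}$, the sequence $x^{(k)}$ converges to a zero of $G$.

### 2.2 The degree of a matrix

The matrix $A$ is *nondegenerate* if all its principal minors are nonzero. Then $G$ has at most $2^n$ zeros, and $\|G(x)-q\|\ge c\|x\|$ for some $c>0$. The *index* of a zero is its local Brouwer degree. The sum of the indices is independent of $q$ and $\Omega$, and it is denoted by $\deg A$ [1, Chapter 6].

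Let $\mathcal N$ be the union of the hyperplanes spanned by $n-1$ columns of one of the matrices $C_\alpha$. The components of $R^n\setminus\mathcal N$ are open convex cones, called *chambers*. For $q\notin\mathcal N$, every zero of $G$ is interior to an orthant. The set of these orthants depends only on the chamber, and
$$\deg A=\sum_{\alpha:\ O_\alpha\text{ contains a zero}}\operatorname{sign}\det A_{\alpha\alpha}. \tag{6}$$
For example, a nondegenerate copositive matrix has degree $1$, because $z=0$ is the only solution when $q>0$.

**Lemma 2.2.1.** *Let $T:R^n\to R^n$ be continuous with finitely many fixed points. If every orbit of $T$ converges, then the indices of $\mathrm{id}-T$ at the fixed points sum to $1$.*

**Proof.** Let $O$ be a bounded open set containing the fixed points. For each compact set $K$, there is $k(K)$ such that every point of $K$ is mapped into $O$ by some $T^k$ with $1\le k\le k(K)$. Hence the compact set $K_0=\bigcup_{0\le k\le k(\bar O)}T^k(\bar O)$ satisfies $T(K_0)\subset K_0$.

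Take a closed ball $U$ containing $K_0$ in its interior. For every prime $k\ge k(U)$ we have $T^k(U)\subset K_0$, so $\mathrm{id}-T^k$ has degree $1$ on $U$. The mod $p$ theorem [18,19] states that, for prime $k$, the degrees of $\mathrm{id}-T$ and $\mathrm{id}-T^k$ are congruent modulo $k$ on any ball whose interior contains all fixed points of $T^k$. It applies to $U$, and $k$ may be arbitrarily large. $\square$

## 3 Main results

We first determine a large class of vector fields that (4) can follow. We then construct three such fields. Except in Theorem 3.4.2, we assume throughout this section that $A$ satisfies (R) and that $A-\Omega$ is nonsingular. Unless stated otherwise, $C$ denotes positive constants depending only on $A$ and $\Omega$.

### 3.1 The vector fields realized by the multi-step method

Put
$$F(x)=\tfrac12(A-\Omega)^{-1}G(x)=x_++Bx+b,$$
where $B=(b_{ij})=(A-\Omega)^{-1}\Omega$ and $b=\frac12(A-\Omega)^{-1}q$. On $O_\alpha$, the matrix of $F$ is $B_\alpha=\frac12(A-\Omega)^{-1}C_\alpha$.

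A *step* is a map $x\mapsto x-PF(x)$, where $P$ is any matrix independent of $q$. A *word* is a finite composition of steps. By (5), a word whose matrices $P_j$ are nonsingular is one iteration of (4), with $M_j=2(A-\Omega)P_j^{-1}-\Omega$.

**Lemma 3.1.1.** *There are disjoint three-element sets $I$ and $J$ such that $B_{IJ}$ is nonsingular.*

**Proof.** Let $I$ be the row index set in (R), so that $A_{II^c}$ has rank three. Suppose that $B_{II^c}$ has smaller rank. Then there is $u\ne0$ supported on $I$ such that $v^T=u^T(A-\Omega)^{-1}$ is also supported on $I$. The equality $v^T(A-\Omega)=u^T$ gives $v_I^TA_{II^c}=0$. Thus $v=0$, which is impossible. $\square$

Write $I=\{i_0,i_1,i_2\}$. Choose $d_0,d_1,d_2$ supported on $J$ such that $(Bd_l)_{i_{l'}}$ is $1$ for $l=l'$ and $0$ otherwise. Let $D$ be the matrix with columns $d_1,d_2$. To each $x$ we attach
$$h=F_{i_0}(x),\quad s=(F_{i_1}(x),F_{i_2}(x))^T,\quad p=x-hd_0-Ds,\quad y=F(p),$$
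$$\zeta=x_{J^c}=p_{J^c},\quad \xi=(\zeta,s)\in R^{n-1},\quad \eta=(y,s),\quad \rho=\|\eta\|.$$

The function $F_i$ is affine in every direction whose $i$th component vanishes. Hence $y_I=0$, and this equation determines $p$ from $\zeta$. For fixed $q$, the map $x\mapsto(\xi,h)$ is therefore a bi-Lipschitz bijection, and $p,\eta$ are Lipschitz functions of $\xi$ alone. All these Lipschitz constants are independent of $q$, and
$$C^{-1}\|G(x)\|\le\rho+|h|\le C\|G(x)\|. \tag{7}$$

We use $h$ as a working register. Define
$$\psi(t,h)=(t+h)_+-t_+,\qquad\psi(+\infty,h)=h,\qquad\psi(-\infty,h)=0.$$
This function is continuous on $[-\infty,\infty]\times R$, and $|\psi(t,h)|\le|h|$. An *elementary operation* is a substitution
$$h\mapsto c_1h+\lambda^Ts+c_2\big(y_i+\psi(p_i,c_3h)\big), \tag{8}$$
where $1\le i\le n$, $\lambda\in R^2$, $c_1,c_2\in R$, and $c_3\ne0$.

**Lemma 3.1.2.** *Every elementary operation is performed by a word that leaves $\xi$ unchanged. For every $\tau\in R$ and $1\le l\le n-1$, the map $(\xi,h)\mapsto(\xi+\tau he_l,0)$ is also a word.*

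**Proof.** A step can add any fixed linear function of $F(x)$ to $x$. In particular, every linear substitution of $(h,s)$ with $p$ fixed is a step.

Fix $i$. We choose $w\ne0$ supported on $I\setminus\{i\}$, and a matrix $U$ with two independent columns supported on $J\setminus\{i\}$, such that $w^TBU=0$. If $i\notin J$, choose $w$ first and then $U$. If $i\in J$, choose $U$ first and then $w$.

Since $B_{IJ}$ is nonsingular, there is $d$ supported on $J$ with $w^TBd=1$. Together with the columns of $U$, it spans the vectors supported on $J$. Put $u=d$ if $i\in J$, and $u=e_i+(1-w^TBe_i)d$ otherwise. Then $u_i\ne0$, $w^TBu=1$, and $u$ vanishes on the support of $w$. Consequently,
$$w^TF(p+hd+Us)=w^TF(p+hu+Us)=h$$
for all $h$ and $s$. Each of the following moves is therefore a step:
$$p+hd_0+Ds\to p+hd+Us\to p+hu+Us\to p+h'u+Us\to p+h'd+Us\to p+h'd_0+Ds.$$
Here, with an arbitrary constant $c$,
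$$h'=ch+c_2F_i(p+hu+Us)=ch+c_2\big(y_i+\psi(p_i,u_ih)+(Bu)_ih+(BUs)_i\big).$$
The last move is a step because $F_I(p+h'd+Us)$ determines $(h',s)$ linearly. To obtain (8), first multiply $h$ by $c_3/u_i$, choose $c$ suitably, and finally add a linear function of $s$.

The second assertion is a linear substitution when $\xi_l$ is a component of $s$. Otherwise $\xi_l=x_i$ with $i\notin J$. Put $i'=i$ if $i\in I$, and $i'=i_0$ if not. Permute $(h,s)$ so that $h$ is stored in $F_{i'}$, and add
$$\tau h\,(e_i-b_{i_0i}d_0-b_{i_1i}d_1-b_{i_2i}d_2)$$
to $x$. This does not change $F_j$ for $j\in I\setminus\{i'\}$. Now set $F_{i'}$ to zero by a linear substitution and undo the permutation. $\square$

To obtain estimates that are uniform in $q$, we regard $p$ and $\eta$ as independent variables and use the compact space
$$X=[-\infty,\infty]^n\times\{\eta\in R^{n+2}:\|\eta\|=1\}.$$
The *corner* $X_\alpha$ is the subset on which $p_i=+\infty$ for $i\in\alpha$ and $p_i=-\infty$ for $i\notin\alpha$.

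**Definition 3.1.1.** A function $v$ on $X$ is *admissible* if it is continuous and agrees on each corner with a linear function of $\eta$. We extend it by $v(p,\eta)=\rho\,v(p/\rho,\eta/\rho)$ and $v(p,0)=0$.

Let $\mathcal G$ be the set of functions $g(p,\eta)$ obtained from $h=0$ by finitely many elementary operations. Each of them is continuous on $X$. For finite $p$, it is Lipschitz and positively homogeneous, and it is bounded in absolute value by a multiple of $\|\eta\|$.

**Lemma 3.1.3.** *Every real admissible function is a uniform limit on $X$ of linear combinations of members of $\mathcal G$.*

**Proof.** By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed Borel measure $\mu$ annihilating $\mathcal G$ annihilates all admissible functions.

Let $\mathcal H$ be the smallest class containing $\mathcal G$ and closed under bounded pointwise limits of sequences. Then $\mu$ annihilates $\mathcal H$. The operations (8) commute with such limits, so they preserve $\mathcal H$. Letting $c_3\to0$ and composing shows that $h\mapsto ch+\ell(\eta)$ preserves $\mathcal H$ for every linear form $\ell$. Since
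$$\psi(-t,h)=h+\psi(t,-h),\qquad\psi(\lambda t,h)=\lambda\psi(t,h/\lambda)\quad(\lambda>0),$$
the operations
$$E_th=\psi(t,h),\qquad E'_th=-\psi(t,-h),\qquad t=\pm\lambda p_i,$$
preserve $\mathcal H$ as well. For $t\ge0$ they are $\max(h,-t)$ and $\min(h,t)$. For every $t$, the composition $E'_tE_t$ is the projection onto $[-t_+,t_+]$.

Letting $\lambda\to\infty$ and $\lambda\to0$, we see that $\mathcal H$ is closed under multiplication by the indicators of $\{\pm p_i>0\}$ and $\{\pm p_i=+\infty\}$. Partition $X$ into strata by confining each $p_i$ to one of the sets
$$\{-\infty\},\quad(-\infty,0),\quad\{0\},\quad(0,\infty),\quad\{+\infty\}.$$
The indicator of a stratum is a linear combination of products of the preceding indicators. Hence the restriction of $\mu$ to each stratum annihilates $\mathcal H$. This settles the corners, because $\mathcal H$ contains the linear forms. We show that $\mu$ vanishes on every other stratum $Y$.

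Some $p_i$ is finite on $Y$, so the limit of $E_{\lambda p_i}$ as $\lambda\to0$ acts on $Y$ as $h\mapsto h_+$. The restrictions of $\mathcal H$ to $Y$ are thus closed under taking the maximum or minimum with a linear form. They are also closed under $h\mapsto\min(h,\lambda|p_i|)$ for $i\in S$, where $S$ is the set of indices with $0<|p_i|<\infty$ on $Y$.

For linear forms $\ell_0,\dots,\ell_k$ and numbers $t_i>0$, these restrictions therefore include
$$g=\min\big\{2\ell_0,\ \ell_1+\ell_0,\dots,\ell_k+\ell_0,\ |p_i|/t_i\ (i\in S)\big\}-\ell_0.$$
They also include $\lim_{\lambda\to\infty}(\min(\lambda g,\ell_0))_+=\ell_0\mathbf 1_{\{g>0\}}$. Thus the measure $\ell_0\mu$ vanishes on all the sets
$$Y\cap\{\ell_0>0,\dots,\ell_k>0,\ |p_i|>t_i\ell_0\ (i\in S)\}.$$
For fixed $\ell_0$, this family is closed under finite intersections. It generates the Borel sets of $Y\cap\{\ell_0>0\}$, and it contains a sequence increasing to that set. Hence $\mu$ vanishes there. Finitely many such sets cover $Y$. $\square$

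**Theorem 3.1.1.** *Let $v:X\to R^{n-1}$ be admissible and let $\varepsilon\in(0,1)$. There are $\tau\in(0,\varepsilon)$ and a method (4) such that, for all $q$ and $x$, one iteration $(\xi,h)\mapsto(\xi^+,h^+)$ satisfies*
$$\|\xi^+-\xi-\tau v(p,\eta)\|+|h^+|\le\varepsilon\tau(\rho+|h|). \tag{9}$$

**Proof.** The set $\mathcal G$ is closed under scalar multiplication. By Lemma 3.1.3, there is a finite sum $g=\sum_jg_je_{l_j}$ with $g_j\in\mathcal G$ and $\|g-v\|\le\varepsilon\rho/3$.

Form a word as follows. First set $h=0$. Then, for each $j$ in turn, compute $g_j$ in the register $h$ and apply $(\xi,h)\mapsto(\xi+\tau he_{l_j},0)$. Each $g_j$ is $O(\rho)$ and Lipschitz in $\xi$, uniformly in $q$. Hence the word produces $(\xi+\tau g+O(\tau^2\rho),0)$. Fix $\tau<\varepsilon$ so that the remainder is at most $\varepsilon\tau\rho/3$.

Finally, replace the matrices of this word by nonsingular matrices within distance $\delta\le1$. Since $F$ is Lipschitz uniformly in $q$, induction over the steps shows that all intermediate residuals are $O(\|F(x)\|)$, and that the result changes by $O(\delta\|F(x)\|)$. By (7), inequality (9) holds for small $\delta$. $\square$

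### 3.2 Convergence for every solvable problem

**Theorem 3.2.1.** *Let $A$ satisfy (R), and let $A-\Omega$ be nonsingular. There are a method (4) and a vector $\hat x$, both independent of $q$, with the following property. If LCP$(A,q)$ has a solution and $x^{(0)}=\lambda\hat x$ with $\lambda>0$ and $\lambda\ge\|q\|$, then $z^{(k)}$ converges R-linearly to a solution.*

**Proof.** We construct a field that inspects finitely many candidate solutions in turn. The ratio $s_2/s_1$ records the current candidate, and $s_1$ is the scale on which it is inspected.

*Step 1: the candidates.* List all pairs $(\alpha_j,S_j)$, $0\le j<\nu$, for which the columns of $B_{\alpha_j}$ indexed by $S_j$ are independent. The set $S_j$ may be empty. Let the rows of $\Pi_j$ indexed by $S_j$ form the Moore–Penrose inverse of these columns, and let its other rows be zero. Let $\Sigma_j$ be the diagonal sign matrix that is positive exactly on $\alpha_j$. Put
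$$x^j=-\Pi_jb,\qquad\delta_j=\|(\Sigma_jx^j)_-\|+\|B_{\alpha_j}x^j+b\|.$$
The identity
$$F(x)=B_{\alpha_j}x+b+(\Sigma_jx)_- \tag{10}$$
gives $\|F(x^j)\|\le\delta_j$. If (1) is solvable, one of the polyhedra $\{x\in O_\alpha:B_\alpha x+b=0\}$ has a vertex. The columns indexed by its support are independent, so some $\delta_j$ is zero.

For $s_1>0$, define
$$a=s_1,\quad\varphi=\frac{s_2}{a},\quad\Theta=\frac{\|y\|+\min_i|p_i|}{a},\quad u_j=\frac{\|x^j-p\|+\delta_j}{a},\quad\Delta_j=\|(x^j-p)_{J^c}\|.$$
The Lipschitz properties in Section 3.1 give
$$u_j\le C(\Delta_j+\delta_j)/a,\qquad\|y\|\le Cu_ja. \tag{11}$$
If $\delta_j>0$, some component of $x^j$ has modulus at most $\delta_j$. Indeed, either $S_j$ is a proper subset, or $B_{\alpha_j}x^j+b=0$ and a component has the wrong sign. Thus
$$\Theta\le Cu_j\quad\text{if }\delta_j>0. \tag{12}$$

These quantities can be expressed through $(p,\eta)$. With $\tilde y=y-(\Sigma_jp)_-$, identity (10) gives
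$$x^j-p=-\Pi_j\tilde y+(\Pi_jB_{\alpha_j}-I_n)p,\qquad B_{\alpha_j}x^j+b=\tilde y+B_{\alpha_j}(x^j-p).$$
The matrix $\Pi_jB_{\alpha_j}-I_n$ annihilates vectors supported on $S_j$. Hence $x^j-p$ and $\delta_j$ extend continuously to the part of $X$ where $(\Sigma_jp)_-$ and $p_{S_j^c}$ are finite. The norms of these two vectors are at most $u_ja$. So $u_j$ extends to a continuous function from $X\cap\{a>0\}$ to $[0,\infty]$, and $\|y\|\le Cu_ja$ remains valid.

*Step 2: the field.* Let $\beta$ be the piecewise linear function on $[0,6]$ with nodal values $\beta(0)=\beta(2)=\beta(6)=1$ and $\beta(3)=\beta(5)=-1$. Let $\vartheta(t)=\min(1,t_+)$. For $t=\varphi-6j\in[0,6]$, put
$$\gamma=1-2(1-|t-1|)_+\,\vartheta(u_j-1)-2(1-|t-4|)_+\,\vartheta(2-\delta_j/a),$$
$$v=\Big((1-\beta(t))(x^j-p)_{J^c},\ \ \beta(t)a,\ \ (\beta(t)\varphi+\gamma)a\Big). \tag{13}$$
Terms with a zero coefficient are omitted.

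For a constant $K$ to be chosen, let $\mathcal K\subset X\cap\{a>0\}$ be the union over $j$ of the sets
$$\{0\le t\le2,\ \Theta\le K\},\qquad\{2\le t\le6,\ \Theta\le K,\ u_j\le K\},\qquad\{3\le t\le4,\ u_j\le K\}.$$
On these sets $\rho/a$ is bounded, so they are closed in $X$. Formula (13) is continuous on each of them and consistent on overlaps.

Only a set of the third kind can meet a corner. In that case $S_j=\{1,\dots,n\}$, the corner is $X_{\alpha_j}$, and $\delta_j=0$ there. On this intersection,
$$v=\big(-2(B_{\alpha_j}^{-1}y)_{J^c},\ -s_1,\ (7+12j)s_1-3s_2\big),$$
which is linear in $\eta$. Use this formula on the whole corner, and put $v=0$ on the corners not met by $\mathcal K$. Tietze's theorem now extends $v$ to an admissible field.

Apply Theorem 3.1.1. If the normalized pair $(p,\eta)$ lies in $\mathcal K$ and $|h|\le a$, then
$$a^+=a(1+\tau\beta+O(\varepsilon\tau)),\qquad\varphi^+=\varphi+\tau\gamma+O(\varepsilon\tau),$$
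$$\zeta^+=\zeta+\tau(1-\beta)(x^j_{J^c}-\zeta)+O(\varepsilon\tau a). \tag{14}$$
The implied constants depend on $K$, but not on $q$. We choose $\varepsilon$ sufficiently small after $K$ has been fixed. In particular, $|h^+|\le a^+$.

*Step 3: the orbit.* Let $\Theta_0\ge1$ be a constant specified below. We estimate the orbit up to and including a possible first exit from $\mathcal K$, and then choose $K$ so that there is no exit.

(a) Suppose that the orbit starts with $0\le t\le1/3$ and $\Theta\le\Theta_0$. While $t\le2$, we have $\beta=1$. The numerators of $\Theta$ and $u_j$ are Lipschitz in $\zeta$. By (14), each of these two quantities satisfies
$$w^+\le(1-\tau/2)w+\tau/4. \tag{15}$$
Thus $\Theta\le\Theta_0$ persists. The orbit cannot leave through $t=0$, where $\gamma=1$. If it remained in $[0,2]$, then eventually $u_j\le1$ and $\gamma=1$, which is a contradiction. So it passes $t=2$.

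An iteration that crosses $t=1$ to the right must start with $u_j<2$, since otherwise $\gamma$ is close to $-1$. By (15), we still have $u_j\le2$ when the orbit passes $t=2$.

(b) While $2<t\le6$, formula (14) shows that $\Delta_j/a$ satisfies (15), because $-(1-\beta)-\beta=-1$. Hence $\Delta_j\le2a$.

On $[2,3]$ we have $\gamma=1$. The orbit crosses this interval in at most $2/\tau$ iterations and does not return. During the crossing, $a$ changes by a bounded factor and $\zeta$ moves by at most $Ca$. Thus $\Theta\le C\Theta_0$ there.

On $[3,5]$, the amplitude $a$ decreases geometrically. Once $\delta_j/a\ge2$ in this interval, we have $\gamma=1$ until $t>6$, which takes at most $4/\tau$ more iterations. The ratio $\delta_j/a$ is at most $2$ at the start of (b), and it grows by a factor of at most $1+2\tau$ per iteration. It is therefore bounded by an absolute constant throughout (b). By (11), $u_j\le C_1$, where $C_1$ is independent of $\Theta_0$ and $K$.

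There are now two cases.

- If $\delta_j>0$, the orbit cannot remain in $[3,5]$ with $\delta_j/a<2$, so it passes $t=6$. By (12), $\Theta\le CC_1$ throughout (b). With $\Theta_0=\max(1,CC_1)$, the hypothesis of (a) then holds for $j+1$.
- If $\delta_j=0$, then $\gamma$ is close to $-1$ near $t=4$. The orbit stays in $3\le t\le4$, and $a\to0$ geometrically. Since $\Delta_j$, $\|s\|$, and $|h|$ are $O(a)$, the iterates converge R-linearly to the zero $x^j$.

Take $K$ larger than $\Theta_0$, $C\Theta_0$, and $C_1$. The preceding bounds keep the orbit in $\mathcal K$.

Finally, take $\hat x=C_2(d_1+d_2/4)$. At $x^{(0)}=\lambda\hat x$, the quantities $h,p,y$ are bounded by $C\|q\|$, and $s=\lambda C_2(1,1/4)^T+O(\|q\|)$. For large $C_2$, we have $|h|\le a$, and the hypothesis of (a) holds with $j=0$. The orbit therefore converges to the first candidate with $\delta_j=0$. $\square$

### 3.3 Global convergence when the solution is unique

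Every zero of $G$ is fixed by (4). Hence a limit independent of $x^{(0)}$ is possible only if there is at most one solution. We now prove a converse.

**Theorem 3.3.1.** *Let $A$ be nondegenerate, satisfy (R), and have $\deg A\ne0$. Let $A-\Omega$ be nonsingular. There are a method (4) and a constant $C$, both independent of $q$, with the following property. Whenever $G$ has exactly one zero $x^*$, the iterates converge R-linearly to $x^*$ from every $x^{(0)}$, and*
$$\sum_{k=0}^\infty\|G(x^{(k)})\|\le C\|x^{(0)}-x^*\|. \tag{16}$$

**Proof.** For a zero $x^*$, put $\xi^*=(x^*_{J^c},0)$ and $\Delta=\|\zeta-x^*_{J^c}\|$. There is $L\ge1$, independent of $q$, such that
$$\|x^*-p\|\le L\Delta,\qquad\|y\|\le L\Delta.$$
Fix $K\ge\max(3L,\max_\alpha\|B_\alpha^{-1}\|)$. Let $\chi:R^n\to[0,1]$ be continuous and compactly supported, with $\chi(d)=1$ for $\|d\|\le K$.

For $(p,\eta)\in X$, consider
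$$f(d)=y+Bd+\big(\psi(p_i,d_i)\big)_{i=1}^n.$$
This map is jointly continuous in $(p,\eta,d)$. It has at most $2^n$ affine pieces, and their matrices $B_\alpha$ are nonsingular. Thus it has at most $2^n$ zeros, each with index of modulus at most $2^n$. Define
$$\sigma_0=\sum_{f(d)=0}\operatorname{ind}(f,d)\chi(d),\qquad\sigma_1=\sum_{f(d)=0}\operatorname{ind}(f,d)\chi(d)\,d.$$
Both sums are continuous on $X$. To see this, surround the zeros at a given point of $X$ by small disjoint balls. At nearby points, all zeros in the support of $\chi$ lie in these balls. The total index in each ball is unchanged, by homotopy invariance.

Let $\bar e\in R^{n-1}$ be the coordinate vector of $s_1$. On $X$, put
$$\theta=\min(1,\sigma_0^2),\qquad v=\left(\frac{\sigma_0\,(\sigma_1)_{J^c}}{\max(1,\sigma_0^2)},\ -\theta s\right)+(1-\theta)\bar e.$$
On $X_\alpha$, the only zero of $f$ is $-B_\alpha^{-1}y$. There $\sigma_0=\pm1$ and $v=-((B_\alpha^{-1}y)_{J^c},s)$. Hence $v$ is admissible.

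Suppose now that $x^*$ is the only zero of $G$, and let $\rho>0$. At the normalized point $(p/\rho,\eta/\rho)$, we have $f(d)=F(p+\rho d)/\rho$. Its only zero is $d=(x^*-p)/\rho$, with index $\pm\deg A$. Thus $\sigma_0=\pm\chi(d)\deg A$ and $\sigma_1=\sigma_0d$, which gives
$$v(p,\eta)=-\theta(\xi-\xi^*)+(1-\theta)\rho\,\bar e. \tag{17}$$
Since $|\deg A|\ge1$, the inequality $\theta<1$ implies $\|d\|>K$, and hence $\Delta>3\rho$.

Consider
$$V(\xi)=\Delta+|s_1-\Delta|+|s_2|.$$
This function is $3$-Lipschitz and positively homogeneous in $\xi-\xi^*$, and $\rho\le(L+1)V$. We claim that, for $0<\tau\le1/2$,
$$V(\xi+\tau v)=(1-\tau\theta)V(\xi)-\tau(1-\theta)\rho\le V(\xi)-\frac{\tau\rho}{L+1}. \tag{18}$$
For $\theta=1$ this follows from homogeneity. For $\theta<1$ we have $\Delta-s_1>2\rho$. After the move, this difference is $(1-\tau\theta)(\Delta-s_1)-\tau(1-\theta)\rho>0$. So $V=2\Delta-s_1+|s_2|$ both before and after the move, and (18) follows. When $\rho=0$, we have $\xi=\xi^*$ and $v=0$.

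Apply Theorem 3.1.1 with $\varepsilon=1/(6(L+1))$, and put $W=V+|h|$. By (9) and (18),
$$W^+\le W-\frac{\tau\rho}{L+1}-|h|+3\varepsilon\tau(\rho+|h|)\le W-\frac{\tau(\rho+|h|)}{2(L+1)}. \tag{19}$$
The function $W$ is comparable to $\|x-x^*\|$, uniformly in $q$. Summing (19) and using (7) proves (16).

Finally, $\|x-x^*\|\le\kappa\|G(x)\|$ for all $x$, with $\kappa$ depending on $q$. Near $x^*$ this follows from $G(x)=C_\alpha(x-x^*)$ for a suitable $\alpha$. For large $x$ it follows from $\|G(x)-q\|\ge c\|x\|$. Elsewhere it follows from uniqueness and compactness. Thus (19) decreases $W$ by a fixed factor in every iteration. $\square$

**Corollary 3.3.1.** *For every nondegenerate $A$ satisfying (R), one method (4) is globally convergent for all $q$ for which (1) has a unique solution and this solution satisfies $z+r>0$.*

**Proof.** If there is such a $q$, its zero is interior to an orthant and has index $\pm1$. Thus $\deg A=\pm1$. $\square$

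### 3.4 Global convergence when there are several solutions

**Theorem 3.4.1.** *Let $A$ be nondegenerate, satisfy (R), and have $\deg A=\pm1$. Let $A-\Omega$ be nonsingular. For every compact set $Q$ of unit vectors disjoint from $\mathcal N$, there is a method (4) that is globally convergent for all positive multiples of the vectors in $Q$.*

**Proof.** Since (4) is positively homogeneous in $(x,q)$, it suffices to treat $q\in Q$. Put $\iota_\alpha=\deg A\cdot\operatorname{sign}\det A_{\alpha\alpha}$, and let $H_\alpha=\operatorname{diag}(\iota_\alpha,1,\dots,1)$ have order $n-1$.

*Step 1: a potential.* Fix a chamber $\Gamma$. For $q\in\Gamma$, the zeros of $G$ have distinct coordinates $\xi^1(q),\dots,\xi^\nu(q)$, which are linear in $q$. By (6), the corresponding signs $\iota_\alpha$ sum to $1$. Hence $\nu$ is odd, and we can order the zeros so that the $j$th sign is $(-1)^{j+1}$.

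Choose a smooth real function $g$ whose zeros are exactly $1,\dots,\nu$, with $g(t)=(-1)^{j+1}(t-j)$ near $j$ and $g(t)=t$ for large $|t|$. Let $V_0$ have gradient $(g(\xi_1),\xi_2,\dots,\xi_{n-1})$.

Fix $q_0\in\Gamma$. Since $n-1\ge2$, we can move the points $je_1$ to the points $\xi^j(q_0)$ along smooth paths without collisions. Continue along $\xi^j((1-t)q_0+tq)$, $0\le t\le1$. For $q$ in the compact set $Q\cap\Gamma$, the moving points stay bounded and uniformly separated.

Multiply the velocity of each point by a fixed small bump function that is centered at the point and equals $1$ near it. The flow of the sum gives a diffeomorphism $\Phi_q$ depending smoothly on $q$. It is the identity outside a fixed ball. On a fixed neighborhood of $je_1$, it is the translation taking $je_1$ to $\xi^j(q)$.

Put $V_q=V_0\circ\Phi_q^{-1}$, and do this in every chamber. Uniformly for $q\in Q$, the following statements hold.

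- The function $V_q$ is bounded below, its gradient is Lipschitz, and $\nabla V_q(\xi)=\xi+O(1)$.
- Its critical points are exactly the points $\xi^j(q)$.
- Near the critical point belonging to $O_\alpha$,
$$\nabla V_q(\xi)=H_\alpha(\xi-\xi^j(q))=H_\alpha\big((B_\alpha^{-1}y)_{J^c},s\big). \tag{20}$$

It follows that $\|\nabla V_q\|$ and $\rho$ are uniformly comparable. This holds near the critical points by (20), for large $\xi$ by nondegeneracy, and elsewhere by compactness.

*Step 2: admissibility.* Let $Y\subset X$ consist of the points $(p/\rho,\eta/\rho)$ arising from $q\in Q$ and $\rho>0$. Such a point determines $b/\rho=(y-p_+-Bp)/\rho$. Since $\|q\|=1$, it determines $\rho$, $q$, and $\xi$. Hence $-\nabla V_q(\xi)/\rho$ is a well-defined function on $Y$.

Consider a sequence in $Y$ that converges in $X$. After passing to a subsequence, $q$ converges and one of three cases occurs.

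- If $\rho$ has a finite positive limit, then the limit point lies in $Y$, and the function values converge to the value there.
- If $\rho\to\infty$, then the limit point has finite $p$ and satisfies $y=p_++Bp$. The function values converge to $-(p_{J^c},s)$.
- If $\rho\to0$, then the unscaled $p$ approaches a zero interior to some $O_\alpha$. The limit point lies in $X_\alpha$, and the function values converge to $-H_\alpha((B_\alpha^{-1}y)_{J^c},s)$.

The limit point determines both the case and the limiting value. Thus the function extends continuously to $\bar Y$. Define it on each whole corner by the last formula, and apply Tietze's theorem. We obtain an admissible $v$ with $v(p,\eta)=-\nabla V_q(\xi)$ for all $q\in Q$ and all $\xi$.

*Step 3: descent.* Apply Theorem 3.1.1 and put $W=V_q(\xi)+h^2$. Taylor's formula, (9), and $\tau<\varepsilon$ give
$$W^+\le W-c\tau\rho^2-h^2+C'\varepsilon\tau(\rho^2+h^2),$$
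where $c,C'>0$ depend only on $A,\Omega,Q$. For small $\varepsilon$, the lower bound on $W$ implies $G(x^{(k)})\to0$. The iterates therefore approach the finite zero set of $G$. Since $\|x^{(k+1)}-x^{(k)}\|=O(\|G(x^{(k)})\|)\to0$, they converge to one zero. $\square$

The next theorem gives necessary conditions. It holds for every positive diagonal $\Omega$ and does not use (R).

**Theorem 3.4.2.** *Let $A$ be nondegenerate.*

(i) *If a one-step method is globally convergent for some $q$, then $\deg A=\pm1$.*

(ii) *If a method (4) is globally convergent for some $q\notin\mathcal N$, then $\deg A$ is odd.*

(iii) *Suppose that $n\ge2$ and that no minor of $A$ vanishes. If one method (4) is globally convergent for at least one $q$ in every chamber, then $\deg A=\pm1$.*

**Proof.** Let $T$ be the iteration map. Under global convergence, its fixed points are exactly the zeros of $G$. For $m=1$ we have $\mathrm{id}-T=(M_1+\Omega)^{-1}G$, so (i) follows from Lemma 2.2.1.

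Near a zero interior to $O_\alpha$, the map $T$ is affine with matrix
$$L_\alpha=\big(I_n-(M_m+\Omega)^{-1}C_\alpha\big)\cdots\big(I_n-(M_1+\Omega)^{-1}C_\alpha\big),$$
which is independent of $q$. The fixed point is isolated, so $\iota_\alpha=\operatorname{sign}\det(I_n-L_\alpha)$ is $\pm1$. Lemma 2.2.1 gives
$$\sum_{\alpha:\ O_\alpha\text{ contains a zero}}\iota_\alpha=1. \tag{21}$$
Thus the number of zeros is odd, and (ii) follows from (6).

In case (iii), equation (21) holds in every chamber, and $\iota_\alpha$ is defined for all $\alpha$. Any $n$ columns of $(A,I_n)$ are independent. Hence different sets of $n-1$ columns span different hyperplanes.

Let $\alpha$ and $\alpha'$ differ in one index. The cones $-C_\alpha O_\alpha$ and $-C_{\alpha'}O_{\alpha'}$ share a facet. Let $q$ cross this facet at a point lying on no other hyperplane of $\mathcal N$. Only the terms $\alpha$ and $\alpha'$ enter or leave the sum (21).

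If $\det C_\alpha$ and $\det C_{\alpha'}$ have the same sign, the cones lie on opposite sides of the facet, so $\iota_\alpha=\iota_{\alpha'}$. Otherwise they lie on the same side, so $\iota_\alpha=-\iota_{\alpha'}$. Therefore $\iota_\alpha\operatorname{sign}\det A_{\alpha\alpha}$ is independent of $\alpha$. Comparing (21) with (6) proves (iii). $\square$

**Corollary 3.4.1.** *Let $n\ge6$, and suppose that no minor of $A$ vanishes. The following statements are equivalent.*

(a) $\deg A=\pm1$.

(b) *For every $\delta>0$, some method (4) is globally convergent for all unit vectors $q$ outside a set of spherical measure less than $\delta$.*

**Proof.** The matrix is nondegenerate and satisfies (R). The set $\mathcal N$ meets the sphere in a closed null set, so Theorem 3.4.1 shows that (a) implies (b). For small $\delta$, the set of vectors covered by (b) meets every chamber, and Theorem 3.4.2 (iii) applies. $\square$

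## 4 Examples

The splittings obtained above are not explicit, so we give exact examples in place of numerical experiments. In each example, $A=\operatorname{diag}(A_1,A_0)$ with $A_0$ from (3), and the last six components of $q$ equal $1$. We display only the remaining components of $q$ and $z$.

**Example 4.1.** Let
$$A_1=\begin{pmatrix}1&0&3&0\\3&1&0&0\\0&3&1&2\\0&0&2&1\end{pmatrix}.$$
Its principal minors take the values $1$, $-3$, $28$, and $24$. Thus $A$ is nondegenerate and is not a $P$-matrix. It is nonnegative, so $\deg A=1$, and all three convergence theorems apply.

For $q=(-4,-4,-4,1)^T$, we must have $r_4>0$ and $z_4=0$. The leading $3\times3$ block is a $P$-matrix, so $z=(1,1,1,0)^T$ is the only solution. For the two-step modulus-based Gauss–Seidel method with $\Omega=\operatorname{diag}(A)$, the leading $4\times4$ diagonal block of $L_\alpha$ at this solution has trace $-139/4$. The solution is therefore unstable for that method, whereas it attracts every orbit of the method in Theorem 3.3.1.

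**Example 4.2.** Take Murty's matrix [12],
$$A_1=\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{pmatrix}.$$
It is nondegenerate. For $q=(1,1,1)^T$, the solutions are $0,e_1,e_2,e_3$, so $\deg A=1-3=-2$. In particular, LCP$(A,q)$ is solvable for every $q$, and the method of Theorem 3.2.1 solves all these problems from its starting ray.

By Theorem 3.4.2 (ii), no method (4) is globally convergent for any $q\notin\mathcal N$. Hence Theorem 3.2.1 cannot be extended to arbitrary initial vectors.

When the displayed part of $q$ is zero, the solution is unique. Theorem 3.3.1 then gives a globally convergent multi-step method, while Theorem 3.4.2 (i) excludes every one-step method.

**Example 4.3.** We show that the hypothesis $\deg A\ne0$ cannot be deleted from Theorem 3.3.1. The matrix
$$A_1=\begin{pmatrix}-1&0&0\\1&-1&-2\\-1&-2&-1\end{pmatrix}$$
is nondegenerate. Since (1) is unsolvable for $q_1<0$, we have $\deg A=0$.

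For $q_1=1$, every solution has $z_1\in\{0,1\}$. It follows that $\bar q=(1,0,1/2)^T$ has only the solution $z=0$. Likewise, $q^\delta=(1,-\delta,1)^T$ with $0<\delta<1$ has only the solution $z=e_1$.

Suppose that a method (4) is globally convergent for $\bar q$. By Lemma 2.2.1, $\mathrm{id}-T$ has index $1$ at the zero of $G$, whose displayed part has sign pattern $(-,0,-)$. For $q^0=(1,0,1)^T$, the solution $z=0$ gives a zero $x^0$ with the same sign pattern. Up to translation, the iteration map near a zero depends only on that pattern. Hence $x^0$ is an isolated fixed point of index $1$ for $q^0$.

By homotopy invariance, the iteration for $q^\delta$ has a fixed point near $x^0$ when $\delta>0$ is small. This point does not correspond to the solution $e_1$. Thus no method (4) is globally convergent for all uniquely solvable problems with this matrix.

## 5 Concluding remarks

Under the rank condition (R), a stationary multi-step modulus-based method can solve every solvable LCP$(A,q)$ from a suitable starting ray. For nondegenerate matrices, convergence from arbitrary initial vectors is governed by the degree. A nonzero degree suffices for all uniquely solvable problems at once. When no minor vanishes, degree $\pm1$ is necessary and sufficient for covering all but an arbitrarily small proportion of the vectors $q$.

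We have not determined how many splittings are needed, and in particular whether two can suffice. We also do not know whether (R) can be removed without appending variables, or whether degree $\pm1$ always permits one method that is globally convergent for every $q$.
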